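# Process noise makes inverse optimal control identifiable without feature functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) infers a cost function from an expert's behaviour. For nonlinear stochastic systems, existing consistent estimators require known feature functions, and they recover the true cost only if it is assumed to be identifiable. We show that Gaussian process noise can remove both requirements.

We consider discounted control of an underactuated system on a hyper-cube, with a Lipschitz drift, a constant input matrix and a running cost $q(x)+r(a)$. Under explicit excitation and coupling conditions, and for all but countably many noise levels, one deterministic feedback determines $q$ and $r$ among all continuous functions, up to scaling and potential shaping, on the demonstrated states and actions. Demonstrations from a small open set determine the value function everywhere. A finite linear program estimates these functions consistently. The noise is the cause: without it, a single-input optimal feedback is compatible with every smooth convex control cost. We also prove generic identifiability for additive Gaussian noise on $\mathbb R^n$.

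## 1 Introduction

Inverse optimal control asks which cost an observed controller minimizes. The question goes back to Kalman [1], and so does its main obstacle: many costs share the same optimal feedback. This matters whenever the estimated cost is interpreted, or is used outside the situations in which it was learned.

Wang, Zhang and Ringh [2] constructed a convex IOC estimator for discrete-time nonlinear stochastic systems whose cost is a linear combination of known features. They prove that the expert becomes optimal for the estimated cost in the limit. They leave open when that cost is the true one, and they caution that identifiability depends on a careful choice of features.

For a broad class of systems in their setting, we show that no choice of features is needed. The reason is visible in the first-order condition
$$\nabla r(a)=-\alpha B^T\nabla W(y),$$
where $y$ is the nominal next state and $W$ is the expected value function. Changing $r$ replaces $B^T\nabla W$ by a nonlinear function of itself. In a noise-free single-input system, the result comes from another admissible $W$. With noise, $W$ must lie in the range of a smoothing operator. This range consists of meromorphic functions with simple poles at prescribed places, and nonlinear substitutions destroy that structure.

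### 1.1 Related works

Occupation-measure formulations of IOC appear in [4], in [5] and in [2], and [3] extends the last of these to noisy observations. These works use prescribed dictionaries and certify the optimality of the expert. Nakano [6] minimizes a suboptimality gap for controlled diffusions and leaves general uniqueness open.

Identifiability is best understood for quadratic costs. It holds for finite-horizon linear-quadratic problems with a known control weight [7], and it can fail for their stationary counterparts [8]. Jean and Maslovskaya [9] study injectivity for deterministic control-affine systems with quadratic costs. For entropy-regularized experts, whose randomization reveals the value of every action, Cao, Cohen and Szpruch [10] characterize the ambiguity in the reward.

The closest nonparametric results are in econometrics. Schrimpf [11] identifies payoffs with continuous controls when one partial derivative of the payoff is known and an exclusion restriction holds. Blevins [12] treats joint discrete and continuous choices with unobserved shocks. We know of no earlier result that determines both an unknown state cost and an unknown control cost, in a nonparametric class, from one deterministic stationary feedback.

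We use several existing ideas. Potential shaping is from [13]. Asking which functions preserve a class of transforms is classical in harmonic analysis [14], and comparing leading monomials is standard in commutative algebra. Section 6 uses the optimality of monotone transport on the line [15, Chap. 2], and a commutation argument familiar from the inverse problem of the calculus of variations [16].

### 1.2 The contributions

i. We prove identifiability among all continuous separable costs (Theorem 3.1). For a single input, the coupling condition can be checked on the expert's feedback.

ii. We give a linear program that estimates the cost and the value function consistently, with no features and no relation between sample size and discretization (Theorem 5.1). The resulting policy generalizes to states that were never demonstrated (Corollary 5.2).

iii. We show that identifiability fails completely without noise (Proposition 6.1). It holds generically for untruncated additive Gaussian noise (Theorem 6.2), so it is not produced by the boundary of the state space.

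Section 2 formulates the problem, and Section 3 proves identifiability. Sections 4 and 5 construct and analyze the estimator. Section 6 examines the role of the noise, and Section 7 concludes.

*Notation.* $\mathcal C(X)$ denotes the continuous functions on $X$, and $\|\cdot\|_{\infty,X}$ is the supremum norm. We write $e_j$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $\partial_b=b^T\nabla$. For an integer vector $\nu$, $|\nu|$ is the signed sum of its entries. For an index set $S$, $y_S$ and $B_S$ consist of the corresponding entries and rows. "Null" and "a.e." refer to Lebesgue measure. The constant $C$ may change from line to line.

## 2 Problem formulation

The state space $X=\times_{j=1}^n[x_j^-,x_j^+]$ and the action space $A\subset\mathbb R^m$ are hyper-cubes with nonempty interiors. The expert minimizes
$$\mathbb E\sum_{t\ge1}\alpha^{t-1}\big(\bar q(x_t)+\bar r(a_t)\big),$$
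where $\alpha\in(0,1)$ is known and $\bar q,\bar r$ are unknown continuous functions.

**Assumption 2.1 (Markov transition kernel).** Given $(x,a)$, the next state is normal with mean $f(x)+Ba$ and covariance $\operatorname{diag}(\sigma_j^2)$, conditioned on lying in $X$. The kernel is known, $f$ is Lipschitz, and $B$ has rank $m<n$. The numbers $L_j=(x_j^+-x_j^-)/\sigma_j$ satisfy
$$\int_{-1/2}^{1/2}e^{-L_j^2t^2/2}\cos(2\pi kt)\,\mathrm dt\ne0,\qquad k=1,2,\dots\tag{1}$$

For each $k$, the integral is analytic in $L_j$ and positive for large $L_j$. Hence (1) excludes only countably many values of $\sigma_j$. The kernel is Lipschitz in total variation, as required in [2].

Rescale the state so that $\sigma_j=1$. Put $\rho(t)=e^{-t^2/2}$ and $Z_j(z)=\int_{x_j^-}^{x_j^+}e^{zt}\rho(t)\,\mathrm dt$, and define
$$(TV)(y)=\frac{\int_XV(x)\prod_je^{y_jx_j}\rho(x_j)\,\mathrm dx}{\prod_jZ_j(y_j)}.\tag{2}$$
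The expectation of $V$ at the next state is $(TV)(f(x)+Ba)$. The function $TV$ is bounded and analytic on $\mathbb R^n$, and meromorphic on $\mathbb C^n$.

For a continuous triple $(q,r,V)$, let
$$\psi(x,a)=q(x)+r(a)+\alpha(TV)(f(x)+Ba)-V(x).\tag{3}$$
The value function of $q+r$ is the unique continuous $V$ with $\min_a\psi(x,a)=0$ for all $x$ [17, Chap. 4]. Bars refer to the true cost and its value function. The expert's policy $\bar\pi$ is Borel and satisfies $\bar\psi(x,\bar\pi(x))=0$ for all $x$.

**Assumption 2.2 (Demonstrations).** We observe pairs $(x^i,a^i)$, $i=1:M$, with $a^i=\bar\pi(x^i)$. The $x^i$ are independent, with a common law equivalent to Lebesgue measure on an open connected set $X_0\subset X$.

Let $A_0$ be the support of the law of $a^i$. The set $X_0$ may be arbitrarily small.

**Assumption 2.3 (Excitation).** There is an open ball $O\subset A$ on which $\bar r$ is $C^2$ with a positive definite Hessian, and $f(E)$ is not null, where $E=\{x\in X_0:\bar\pi(x)\in O\}$.

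For instance, this holds if $f$ is a local diffeomorphism, $\bar r$ is $C^2$ and strongly convex, and the input is unsaturated with positive probability.

Call coordinate $j$ *actuated* if row $j$ of $B$ is nonzero. Let $\mathcal H$ be the space of continuous functions that do not depend on any actuated coordinate. If $B$ has no zero row, $\mathcal H$ consists of the constants. Put $\Delta_jV=V-V|_{x_j=x_j^+}$ and $\Delta_S=\prod_{j\in S}\Delta_j$. For smooth $V$, $\Delta_SV\neq0$ means that the mixed derivative in the variables $x_S$ is not identically zero.

**Assumption 2.4 (Coupling).** At least one of the following holds.

- (C1) $m=1$, and $\bar V$ is not of the form $v(x_j)+h(x)$ with $h\in\mathcal H$.
- (C2) There is a set $S$ of $m+1$ coordinates with $\operatorname{rank}B_S=m$ and $\Delta_S\bar V\ne0$.

**Remark 2.5.** Condition (C2) holds for an open dense set of $\bar q\in\mathcal C(X)$. Indeed, $\bar q\mapsto\bar V$ is a homeomorphism of $\mathcal C(X)$, whose inverse is given by the Bellman equation, and $\ker\Delta_S$ is a proper closed subspace.

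Condition (C1) can be checked on the feedback. If it fails, then (11) below makes the action on $E$ a function of a single coordinate of $f(x)+B\bar\pi(x)$.

It can also be checked on the model. Take the double integrator of [2], with $f(x)=(x_1+0.1x_2,\,x_2)$ and $B=(0.005,\,0.1)^T$, and let $\bar q=q_1x_1^2+q_2x_2^2$ with $q_1,q_2>0$. If $\bar V=v(x_j)$, the Bellman equation makes $v(x_j)-\bar q(x)$ a function of $f_j(x)$. This is impossible for both $j=1$ and $j=2$.

We say that a continuous triple $(q,r,V)$ *explains the demonstrations* if
$$\psi\ge0\ \text{ on }X\times A,\qquad\psi(x,\bar\pi(x))=0\ \text{ for a.e. }x\in X_0.\tag{4}$$
These are the optimality conditions used in [2]. They hold whenever $\bar\pi$ is optimal for $q+r$ and $V$ is the corresponding value function.

**Problem 2.6.** Find all triples that explain the demonstrations, and estimate the true triple consistently without feature functions.

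## 3 Identifiability analysis

**Theorem 3.1.** *Under Assumptions 2.1–2.4, let $(q,r,V)$ explain the demonstrations. Then there are $c\ge0$, $\kappa\in\mathbb R$ and $h\in\mathcal H$ such that*
$$\begin{aligned}V&=c\bar V+h&&\text{on }X,\\ r&=c\bar r+\kappa&&\text{on }A_0,\\ q&=c\bar q+h-\alpha(Th)\circ f-\kappa&&\text{on }X_0.\end{aligned}\tag{5}$$
*Moreover, $\psi=c\bar\psi$ on $X_0\times A_0$, and $\bar\psi$ does not vanish identically there. If $A_0=A$ and $V$ is the value function of $q+r$, then the last identity in (5) holds on all of $X$.*

**Remark 3.2.** The transformations in (5) only multiply $\bar\psi$ by $c$, so no method can resolve them. The trivial solutions correspond to $c=0$. Separability is needed, since one can add to a general cost any nonnegative function that vanishes on the graph of $\bar\pi$.

Coupling cannot be dropped either. Suppose $m=1$, $B_1\neq0$, $\bar V=v(x_1)$, $\bar r''>0$, the input never saturates, and $(Tv)''>0$ on the reachable values of $y_1$. For every $\tilde v$ close to $v$, the relation $r'(\bar\pi(x))=-\alpha B_1(T\tilde v)'(y_1)$, with $y=f(x)+B\bar\pi(x)$, defines a convex $r$. The Bellman equation then supplies a $q$ such that $(q,r,\tilde v)$ explains the demonstrations.

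The proof of Theorem 3.1 rests on two lemmas and a rigidity property of the transform $T$.

### 3.1 The transform and its leading terms

Let $\Gamma_k=\{y\in\mathbb C:|\operatorname{Im}y|\le\operatorname{Re}y-k\}$.

**Lemma 3.3.** *Consider (2) in one variable. Let $v$ be continuous and complex-valued, and write $R=Tv=N/Z$.*

*(a) All zeros of $Z$ are simple.*

*(b) If $N$ vanishes at every zero of $Z$, then $v$ is constant.*

*(c) For large $k$ and $y\in\Gamma_k$, we have $|R(y)|\le C\|v\|_\infty$ and $|R'(y)|\le C\|v\|_\infty/\operatorname{Re}y$.*

*(d) If $v\ne0$, then along some sequence $k\to\infty$ there are points of $\Gamma_k$ at which $R\ne0$ and $R'/R$ stays bounded.*

*Proof.* (a) The derivative of $e^{-y^2/2}Z(y)$ is $\rho(x^--y)-\rho(x^+-y)$. It vanishes only at $y=(x^-+x^+)/2+2\pi\mathrm ik/L$ with $k\in\mathbb Z$. At such a point, $Z$ is a nonzero multiple of the integral in (1), which is positive for $k=0$.

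(b) Put $\omega(y)=\max(|e^{x^+y}|,|e^{x^-y}|)$. Two integrations by parts give
$$yZ(y)=\rho(x^+)e^{x^+y}-\rho(x^-)e^{x^-y}+O(\omega(y)/|y|).\tag{6}$$
Consider the square contour $\max(|\operatorname{Re}y|,|\operatorname{Im}y|)=(2k+1)\pi/L$ for large $k$. On its horizontal sides $e^{Ly}<0$, so the two main terms cannot cancel. On its vertical sides one of them dominates. Hence $|yZ|\ge\omega/C$ on the contour. Since $|N|\le C\omega$, we get $|R|\le C|y|$ there.

By (a), $R$ is entire, so it is affine. It is bounded on $\mathbb R$, so it is a constant $c$. Then $N=cZ$, and uniqueness of the Laplace transform gives $v=c$.

(c) Let $\tilde N=e^{-x^+y}N$ and $\tilde Z=e^{-x^+y}Z$, and put $t=\operatorname{Re}y$. On $\Gamma_k$, (6) gives $|\tilde Z|\ge1/(Ct)$. Direct estimates of the integrals give $|\tilde N|\le C\|v\|_\infty/t$, $|\tilde N'|\le C\|v\|_\infty/t^2$ and $|\tilde Z'|\le C/t^2$. The claim follows from $R=\tilde N/\tilde Z$.

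(d) Let $\Theta_k=\sup_{\Gamma_k}|R|>0$, and suppose that $\Theta_{k+1}/\Theta_k\to0$. Then, for every $\lambda>0$, the function $e^{\lambda y}\tilde N(y)$ is bounded on the positive axis. It has exponential type, and on the imaginary axis it is bounded independently of $\lambda$. Apply the Phragmén–Lindelöf principle in the two quadrants and then in the right half-plane. It gives a bound there that is independent of $\lambda$. This forces $N=0$, a contradiction.

Hence $\Theta_k\le C\Theta_{k+1}$ for infinitely many $k$. For such $k$, take $y\in\Gamma_{k+1}$ with $|R(y)|\ge\Theta_{k+1}/2$. The disc of radius $1/2$ about $y$ lies in $\Gamma_k$, so Cauchy's estimate gives $|R'(y)|\le2\Theta_k\le4C|R(y)|$. ∎

Since $T$ acts separately on each variable, the lemma has four consequences.

**(T1)** Choose zeros $\zeta_j$ of $Z_j$ for some of the indices, and put $\epsilon_j=y_j-\zeta_j$. Then $TV$ has a Laurent expansion in these $\epsilon_j$ with exponents at least $-1$. Each coefficient is the transform, in the remaining variables, of a continuous complex function.

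**(T2)** If $\Delta_{\{1,\dots,n\}}V\ne0$, the numerator in (2) is nonzero at some $\zeta$ with $Z_j(\zeta_j)=0$ for all $j$. Otherwise, applying (b) to one variable after another would give $\Delta_1\cdots\Delta_nV=0$.

**(T3)** Let $V^S$ be the restriction of $V$ to the face on which $x_j=x_j^+$ for all $j\notin S$. Let $y_j\to+\infty$ for all $j\notin S$. Then $B^T\nabla TV\to B_S^T\nabla TV^S$, locally uniformly in real $y_S$ and together with all $y_S$-derivatives. Indeed, the $j$th marginal concentrates at $x_j^+$, and the $y_j$-derivatives vanish in the limit by (c).

**(T4)** If $B^T\nabla Th=0$, then $h\in\mathcal H$. To see this, take $b\in\operatorname{range}B$ with $b_j\ne0$. At each zero of $Z_j$, the coefficient of $\epsilon_j^{-2}$ in $\partial_bTh$ is $-b_j$ times the residue of $Th$. All these residues therefore vanish. Injectivity of $T$ in the other variables and (b) show that $h$ is independent of $x_j$.

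A *monomial order* on $\mathbb Z^p$ is a translation-invariant total order in which every $e_j$ is positive. Every nonempty set that is bounded below entrywise has a least element. The *leading term* of a Laurent series is its term with the least exponent.

**Lemma 3.4.** *Let $F_0,\dots,F_m$ be nonzero convergent Laurent series in $\epsilon$, with exponents bounded below and coefficients meromorphic in further variables $s$. Let $g_l(s)\epsilon^{\nu^l}$ be their leading terms, and suppose that $\nu^1,\dots,\nu^m$ are linearly independent. Then $\mathrm dF_1\wedge\dots\wedge\mathrm dF_m\neq0$. If $\mathrm dF_0\wedge\dots\wedge\mathrm dF_m=0$, there are numbers $\lambda_l$ and $C\ne0$ such that, locally in $s$,*
$$\nu^0=\sum_{l=1}^m\lambda_l\nu^l,\qquad g_0=C\prod_{l=1}^mg_l^{\lambda_l}.$$

*Proof.* Form the Jacobian using the operators $\epsilon_j\partial/\partial\epsilon_j$ and $\partial/\partial s_j$, which preserve monomials in $\epsilon$. In any minor, the coefficient of $\epsilon^{\sum\nu^l}$ is $\prod g_l$ times the corresponding minor of the matrix with rows $(\nu^l,\nabla g_l/g_l)$. Here the sum and the product run over the rows used. This proves the first claim.

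Under the second hypothesis, row $0$ of this matrix is a combination of the other rows. The coefficients are determined by the $\nu$-entries, so they are constant. Integrating the remaining entries gives the formula for $g_0$. ∎

### 3.2 Rigidity

Put $\bar W=T\bar V$ and $\bar U=B^T\nabla\bar W$. Call a function $F$ *dependent* if
$$\mathrm dF\wedge\mathrm d\bar U_1\wedge\dots\wedge\mathrm d\bar U_m=0.$$
The dependent functions form a vector space that contains the constants and the components of $\bar U$. For meromorphic $F$, dependence on $\mathbb R^n$ extends to $\mathbb C^n$.

**Proposition 3.5.** *Under Assumptions 2.1 and 2.4, $D\bar U$ has rank $m$ a.e. If $V\in\mathcal C(X)$ and every component of $U=B^T\nabla TV$ is dependent, then $U=c\bar U$ for some $c\in\mathbb R$.*

*Proof.* It suffices to find a complex $c$, since $U$ and $\bar U\ne0$ are real on $\mathbb R^n$.

*Step 1: reduction to a face.* Under (C2), enlarge $S$ to a maximal set with $\Delta_S\bar V\ne0$. Then $\Delta_S\bar V$ is independent of the other variables, so $\Delta_S\bar V^S\ne0$.

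If (C2) fails, then $m=1$ and $\Delta_j\Delta_k\bar V=0$ whenever $j$ is actuated and $k\ne j$. Thus $\bar V=\sum_jv_j(x_j)+h$, where the sum runs over the actuated coordinates and $h\in\mathcal H$. By (C1), at least two of the $v_j$ are nonconstant. Let $S$ consist of two such indices.

Suppose that the proposition holds for $\bar V^S$, $V^S$ and $B_S$. We show that it then holds for $\bar V$, $V$ and $B$. By (T3), dependence passes to the face, so the limits satisfy $U^S=c\bar U^S$.

Take a real point at which $D\bar U^S$ has rank $m$. Write $y=(s,\tau)$, where $s$ consists of $m$ coordinates in $S$ that give an invertible minor. By (T3) and the inverse function theorem, the equation $\bar U(s,\tau)=\xi$ has a smooth bounded solution $s(\xi,\tau)$ at which $\partial\bar U/\partial s$ is invertible. Here $\xi$ ranges over a fixed ball, and $\tau$ over the product of a fixed ball and $(t_0,\infty)^{n-|S|}$.

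By dependence, the value of $U-c\bar U$ at $(s(\xi,\tau),\tau)$ does not depend on $\tau$. It tends to zero as the coordinates outside $S$ tend to $+\infty$. So $U-c\bar U$ vanishes on an open set, and hence everywhere. The rank statement follows from analyticity.

We may therefore assume that $S=\{1,\dots,n\}$.

*Step 2: the additive case.* Here $n=2$ and $\bar U=b_1R_1'(y_1)+b_2R_2'(y_2)$, with $b_1b_2\ne0$ and $R_j=Tv_j$. By Lemma 3.3(b), $R_j$ has a pole $\zeta_j$. In either variable $\epsilon_j$, the leading term of $\bar U$ is a constant multiple of $\epsilon_j^{-2}$. By Lemma 3.4, every nonzero dependent series has a constant leading coefficient in either variable.

We can thus choose $c$ so that $U-c\bar U$ has no $\epsilon_1^{-2}$ term. As in (T4), $T(V-c\bar V)$ then has no pole along $\epsilon_1=0$, and neither does $U-c\bar U$. For a suitable constant $c_0$, the function $F=U-c\bar U-c_0$ is therefore divisible by $\epsilon_1$.

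If $F\ne0$, its leading coefficient in $\epsilon_2$ is a nonzero constant that vanishes at $y_1=\zeta_1$. This is impossible. Hence $U-c\bar U=c_0$, and $c_0=0$ because $T(V-c\bar V)$ is bounded on $\mathbb R^n$.

*Step 3: leading exponents in the remaining case.* Now $\Delta_{\{1,\dots,n\}}\bar V\ne0$. By (T2), there is a point $\zeta$ at which $\bar W$ equals $\epsilon^{-\mathbf1}$ times a nonvanishing holomorphic function. Choose $c$ so that $W=TV-c\bar W$ has no $\epsilon^{-\mathbf1}$ term. Let $\mathcal B=\operatorname{range}B$. For every $b\in\mathcal B$, the function $\partial_bW$ is dependent, and all its exponents satisfy $|\nu|\ge-n$. We must show that $\partial_bW=0$.

Let $J=\{j:e_j\in\mathcal B\}$, and let $K$ be its complement. Since $m<n$, $K$ is nonempty. For $i\in K$, define an *$i$-order* on $\mathbb Z^n$ by comparing, in turn:

1. $|\nu_K|$;
2. $-\nu_i$;
3. the other entries of $\nu_K$, lexicographically;
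4. $\nu_J$, in any monomial order.

This is a monomial order, and $e_i$ is the least of the $e_l$ with $l\in K$.

The *pivot* of a vector $b$ is the index $l$ in its support for which $e_l$ is greatest. The leading exponent of $\partial_b\bar W$ is then $-\mathbf1-e_l$. Choose a basis of $\mathcal B$ consisting of the $e_j$ with $j\in J$, together with vectors supported in $K$ that have distinct pivots. Let $P$ be the set of all $m$ pivots. Then $i\notin P$, because a vector supported in $K$ with pivot $i$ is a multiple of $e_i\notin\mathcal B$.

Apply Lemma 3.4 with the derivatives of $\bar W$ along this basis. It proves the rank statement. It also shows that the leading exponent of any nonzero $F=\partial_bW-c_0$, with $b\in\mathcal B$ and $c_0$ constant, has the form
$$\nu=\sum_{l\in P}\gamma_l(\mathbf1+e_l).\tag{7}$$
Since $i\notin P$, we have $\nu_i=\sum_l\gamma_l$. Together with $|\nu|\ge-n$, this gives
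$$|\nu|=(n+1)\nu_i,\qquad\nu_i\ge0.\tag{8}$$

We shall choose $i$ by the following rule. Given a nonempty set $\mathcal E\subset\mathbb Z^K$ that is bounded below, consider its finitely many elements with the least sum. Let $k$ be the largest entry that occurs in them, and let $i$ be a position at which it occurs. In an $i$-order, the least element $\nu_K$ of $\mathcal E$ then satisfies
$$\nu_i=k,\qquad\nu_l\le k\quad\text{for all }l\in K.\tag{9}$$

*Step 4: $W$ is independent of $y_J$.* Expand $W$ in $\epsilon_K$, with coefficients that are functions of $y_J$. Suppose that some coefficient is nonconstant. Apply the rule to the set of exponents with nonconstant coefficients. This gives $i$, $k$, $\nu_K$ and a nonconstant coefficient $w(y_J)$.

Let $j\in J$ satisfy $\partial_jw\ne0$. For any order on $\mathbb Z^J$, the leading exponent of $\partial_jW$ is $(\nu_K,\nu_J)$, where $\nu_J$ is the leading exponent of $\partial_jw$. By (8) and (9), we have $k\ge0$ and
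$$|\nu_J|=\delta:=(n+1)k-|\nu_K|\ge(|J|+1)k.\tag{10}$$

In particular, $w$ has an exponent $\mu$ with $|\mu|=\delta+1>|J|k$. Choose $j$ with $\mu_j\ge k+1$. Then $\mu-e_j$ is an exponent of $\partial_jw$, and its entries other than the $j$th sum to at most $\delta-k$.

Order $\mathbb Z^J$ first by the sum of the entries other than the $j$th, then by those entries lexicographically, and last by the $j$th entry. By (10), the leading exponent $\nu$ of $\partial_jW$ now satisfies $\nu_j\ge k$. In (7), this says that $\gamma_j=\nu_j-k$ is a nonnegative integer.

Since this order compares the $j$th entry last, we can keep $y_j$ free and expand only in the other variables. By (T1), the leading coefficient of $\bar W$ is a nonconstant transform $R(y_j)$. The leading coefficient $g(y_j)$ of $\partial_jW$ is the derivative of a transform.

Among the derivatives of $\bar W$ along the chosen basis, $\partial_j\bar W$ has leading coefficient $R'$. The others have nonzero multiples of $R$ as leading coefficients. Their exponents remain linearly independent after the $j$th entry is deleted, because $i\notin P$. Lemma 3.4 therefore gives $g=C(R')^{-\gamma_j}R^{-(k-\gamma_j)}$. Equivalently,
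$$g\,R^k\,(R'/R)^{\gamma_j}=C\ne0.$$
Along the sequence of Lemma 3.3(d), $R'/R$ is bounded. By Lemma 3.3(c), $R$ is bounded and $g\to0$ along it. Since $k\ge0$ and $\gamma_j\ge0$, this is a contradiction.

*Step 5: conclusion.* Take $b\in\mathcal B$, and let $F$ be $\partial_bW$ minus its constant Laurent term. By Step 4, all exponents of $F$ have $\nu_J=0$. Suppose that $F\ne0$, and apply the rule to its exponents. By (8) and (9), the leading exponent satisfies
$$(n+1)k=|\nu|\le nk,\qquad k\ge0.$$
So $k=0$. The entries of $\nu$ are then nonpositive and sum to zero, which gives $\nu=0$. This contradicts the removal of the constant term. Hence $\partial_bW$ is constant, and it is zero because $W$ is bounded on $\mathbb R^n$. ∎

### 3.3 Proof of Theorem 3.1

Let $X_1$ be the set of $x\in X_0$ with $\psi(x,\bar\pi(x))=0$ and $\bar\pi(x)\in A_0$. It has full measure in $X_0$. Put $y(x)=f(x)+B\bar\pi(x)$ and $U=B^T\nabla TV$.

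*The value function.* For $x\in E$, the first-order condition reads
$$\nabla\bar r(\bar\pi(x))=-\alpha\bar U(y(x)).\tag{11}$$
Thus $\bar\pi(x)=\mathsf a(y(x))$, where $\mathsf a=(\nabla\bar r|_O)^{-1}\circ(-\alpha\bar U)$ is $C^1$ on an open set.

Let $Y=y(E\cap X_1)$. The $C^1$ map $y\mapsto y-B\mathsf a(y)$ sends $Y$ onto $f(E\cap X_1)$. The latter set is not null, by Assumption 2.3 and because $f$ maps null sets to null sets. Hence $Y$ is not null.

For $x\in X_1$, the action $\bar\pi(x)$ minimizes $r(a)+\alpha(TV)(f(x)+Ba)$. Take two states in $E\cap X_1$, and compare at each of them its own action with that of the other. Adding the two inequalities cancels $r$. Taylor's formula for $TV$ then gives
$$(U(y')-U(y))^T(\mathsf a(y')-\mathsf a(y))\le C\|\mathsf a(y')-\mathsf a(y)\|^2,\qquad y,y'\in Y.$$

Let $y\in Y$ be a density point of $Y$ at which $D\bar U$ has rank $m$. Every direction can be approached within $Y$, so
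$$(DU\,\xi)^T(D\mathsf a\,\xi)\le C\|D\mathsf a\,\xi\|^2\qquad\text{for all }\xi\in\mathbb R^n.$$
Take $\xi=\xi_0+t\xi_1$ with $\xi_0\in\ker D\mathsf a=\ker D\bar U$, and let $t\to0$ from both sides. This shows that $DU\xi_0$ is orthogonal to the range of $D\mathsf a$, which is $\mathbb R^m$. Hence $\ker D\bar U\subset\ker DU$ at a.e. point of $Y$.

By analyticity, every component of $U$ is dependent. Proposition 3.5 gives $U=c\bar U$, and (T4) gives $h:=V-c\bar V\in\mathcal H$. In particular, $(Th)(f(x)+Ba)=(Th)(f(x))$.

*The control cost.* Let $x,x'\in X_1$ have actions $a,a'$, and put
$$G(z)=\alpha\bar W(f(z)+Ba)-\alpha\bar W(f(z)+Ba').$$
Optimality at $x$ and at $x'$ gives
$$G(x)\le\bar r(a')-\bar r(a)\le G(x'),\qquad cG(x)\le r(a')-r(a)\le cG(x').$$
Moreover, $|G(x')-G(x)|\le C\|x'-x\|\,\|a'-a\|$. The function $\phi=(r-c\bar r)\circ\bar\pi$ therefore satisfies
$$|\phi(x')-\phi(x)|\le C\|x'-x\|\,\|\bar\pi(x')-\bar\pi(x)\|,\qquad x,x'\in X_1.$$
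So $\phi$ extends from $X_1$ to a Lipschitz function on $X_0$. Its gradient vanishes at every point of $X_1$ where it is differentiable and $\bar\pi$ is approximately continuous. These points have full measure, so the extension is a constant $\kappa$. By continuity, $r=c\bar r+\kappa$ on $A_0$.

*The state cost.* On $X_0\times A_0$ we now have
$$\psi-c\bar\psi=q-c\bar q+\kappa+\alpha(Th)\circ f-h.$$
The right-hand side is a continuous function of $x$ alone, and it vanishes on $X_1$. This proves the last identity in (5), and also $\psi=c\bar\psi$ on $X_0\times A_0$.

Suppose that $\bar\psi$ vanished on $X_0\times A_0$. Then any $a_0\in A_0\cap O$ would be optimal throughout $X_0$. The first-order condition would make $\bar U$ constant on the non-null set $f(X_0)+Ba_0$, contradicting $\operatorname{rank}D\bar U=m$ a.e. Thus $\bar\psi>0$ somewhere in $X_0\times A_0$, and $\psi\ge0$ gives $c\ge0$.

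Finally, if $A_0=A$ and $V$ is the value function, substitute the first two identities of (5) into
$$q(x)=V(x)-\min_a\big[r(a)+\alpha(TV)(f(x)+Ba)\big].$$
This gives the third identity for every $x\in X$. ∎

For the parametric models of [2], we obtain the following consequence.

**Corollary 3.6.** *Under Assumptions 2.1–2.4, suppose that $B$ has no zero row and that $\bar q+\bar r=\bar\theta^T\varphi$. Let each feature be a real-analytic function of $x$ alone or of $a$ alone, and let the features and the constant $1$ be linearly independent. If $\bar\pi$ is optimal for $\theta^T\varphi$, then $\theta=c\bar\theta$ for some $c\ge0$.*

*Proof.* Here $h$ is constant, so $(\theta-c\bar\theta)^T\varphi$ is constant on $X_0\times A_0$. The set $A_0$ contains $\mathsf a(Y)$, which is not null because $\mathsf a$ is a submersion a.e. Analyticity and linear independence give the claim. ∎

## 4 The algorithm construction

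Conditions (4) are linear in $(q,r,V)$, so we can minimize their violation as in [2]. We need a normalization that fixes the constant $c$ in (5). The integral of $\psi$ over $X\times A$ used in [2] does not do so in our class, because $r$ is undetermined outside $A_0$. Instead, we measure how poorly the demonstrated actions perform when they are shuffled among the demonstrated states:
$$\Lambda(\psi)=\mathbb E\,\psi(x^1,a^2).$$
The law of $(x^1,a^2)$ has support $\overline{X_0}\times A_0$. By Theorem 3.1, $\bar\Lambda:=\Lambda(\bar\psi)>0$, and every triple that explains the demonstrations satisfies $\Lambda(\psi)=c\bar\Lambda$.

**Assumption 4.1 (Regularity).** The functions $\bar q$ and $\bar r$ are Lipschitz. The number $\beta$ strictly exceeds the supremum norms and the coordinatewise Lipschitz constants of $\bar q/\bar\Lambda$, $\bar r/\bar\Lambda$ and $\bar V/\bar\Lambda$.

The Bellman equation shows that $\bar V$ is then Lipschitz, so any sufficiently large $\beta$ is admissible.

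Divide each side of $X$ and of $A$ into $d$ equal parts. Let $\mathcal F_d$ consist of the continuous triples that are multilinear on each cell, with all values and edge slopes bounded in absolute value by $\beta$. The estimator $(\hat q,\hat r,\hat V)$ is any solution of
$$\begin{aligned}\min_{(q,r,V)\in\mathcal F_d}\quad&\frac1M\sum_{i=1}^M\psi(x^i,a^i)\\ \text{s.t.}\quad&\psi\ge0\quad\text{at the grid nodes of }X\times A,\\&\frac1{M^2}\sum_{i,j=1}^M\psi(x^i,a^j)=1.\end{aligned}\tag{12}$$
This is a finite linear program in the nodal values. It requires no solution of the forward problem.

We reconstruct the policy at every $x\in X$ by
$$\hat\pi(x)\in\operatorname*{arg\,min}_{a\in\{a^1,\dots,a^M\}}\ \hat r(a)+\alpha(T\hat V)(f(x)+Ba),\tag{13}$$
breaking ties by the smallest index.

## 5 Consistency analysis

**Theorem 5.1.** *Under Assumptions 2.1–2.4 and 4.1, the following holds almost surely. Along any sequence with $M,d\to\infty$, problem (12) is eventually feasible, and its solutions satisfy*
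$$\begin{aligned}\inf_{h\in\mathcal H,\ \kappa\in\mathbb R}\Big\{&\|\hat V-\bar V/\bar\Lambda-h\|_{\infty,X}+\|\hat r-\bar r/\bar\Lambda-\kappa\|_{\infty,A_0}\\&+\|\hat q-\bar q/\bar\Lambda-h+\alpha(Th)\circ f+\kappa\|_{\infty,X_0}\Big\}\longrightarrow0.\end{aligned}$$

*Proof.* The triples in $\bigcup_d\mathcal F_d$ are uniformly bounded and uniformly Lipschitz. By (2) and (3), so are the corresponding functions $\psi$. Almost surely, the empirical law of the pairs $(x^i,a^i)$ converges weakly, and so does the product of its marginals. By the Arzelà–Ascoli theorem, the two averages in (12) therefore converge to $\mathbb E\psi(x^1,a^1)$ and $\Lambda(\psi)$, uniformly over this family.

Interpolate $(\bar q,\bar r,\bar V)/\bar\Lambda$ on the grid. The resulting $\psi$ is uniformly within some $\eta_d\to0$ of $\bar\psi/\bar\Lambda$. Add $\eta_d$ to its state cost, and divide the triple by its double average in (12), which tends to one. For large $M$ and $d$, the result is feasible, and its objective value tends to zero. Hence the optimal values have a nonpositive limit superior.

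Every subsequence of solutions has a uniformly convergent further subsequence. Its limit satisfies $\psi\ge0$ on $X\times A$, because the grids become dense. It also satisfies $\mathbb E\psi(x^1,a^1)\le0$ and $\Lambda(\psi)=1$. The limit thus explains the demonstrations, and Theorem 3.1 gives (5) with $c=1/\bar\Lambda$. The displayed infimum therefore tends to zero along the further subsequence, and hence along the whole sequence. ∎

The value function is recovered on all of $X$, although the data come only from $X_0$. This yields a guarantee outside the data distribution, which behaviour cloning cannot give without a model of the policy.

**Corollary 5.2.** *Suppose in addition that $\bar\pi(X)\subset A_0$. Then, almost surely, the true expected cost of the policy (13) converges to $\bar V(x)$, uniformly over all initial states $x\in X$.*

*Proof.* By Theorem 5.1, the objective in (13) equals $\bar\psi(x,a)/\bar\Lambda$ plus a function of $x$ alone, up to an error that vanishes uniformly on $X\times A_0$. Almost surely, the $a^i$ lie in $A_0$ and are dense in it. Since $\bar\pi(x)\in A_0$, it follows that $\sup_x\bar\psi(x,\hat\pi(x))\to0$. The excess cost of $\hat\pi$ is the expected discounted sum of $\bar\psi$ along its trajectories. It is therefore at most this supremum divided by $1-\alpha$. ∎

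## 6 On the role of the noise

### 6.1 Noise-free systems

**Proposition 6.1.** *Consider the single-input system $x_{t+1}=f(x_t)+ba_t$, with $f$ continuous, $b\neq0$ and $f(X)+bA\subset X$. Let $\bar\pi$ be optimal for a continuous cost $\bar q+\bar r$ with $\bar r$ strictly convex. For every convex $r\in C^1(\mathbb R)$, there is $q\in\mathcal C(X)$ such that $\bar\pi$ is optimal for $q+r$ at every state.*

*Proof.* Choose linear coordinates $(s,y')$ in which $b=e_1$, and extend $\bar V$ continuously to $\mathbb R^n$. Let $\mathcal S(z,y')$ be the set of minimizers of $\bar r(s-z)+\alpha\bar V(s,y')$ over $s\in z+A$.

If $z<\tilde z$, $s\in\mathcal S(z,y')$ and $\tilde s\in\mathcal S(\tilde z,y')$, then $s\le\tilde s$. Otherwise, exchanging $s$ and $\tilde s$ would be feasible and would lower the total cost, by strict convexity. Define
$$\vartheta(s,y')=\sup\{z:\min\mathcal S(z,y')\le s\},\qquad V(s,y')=-\frac1\alpha\int_0^sr'\big(t-\vartheta(t,y')\big)\,\mathrm dt.$$

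The function $\vartheta$ is nondecreasing in $s$, and $s-\vartheta(s,y')\in A$. Let $y_k'\to y'$. Upper semicontinuity and monotonicity of $\mathcal S$ give $\vartheta(s,y_k')\to\vartheta(s,y')$ at every continuity point of $\vartheta(\cdot,y')$. Hence $V$ is continuous, by dominated convergence.

Take $s^*\in\mathcal S(z,y')$. Then $\vartheta(s,y')\ge z$ for $s>s^*$, and $\vartheta(s,y')\le z$ for $s<s^*$. The a.e. derivative of $r(s-z)+\alpha V(s,y')$ is $r'(s-z)-r'(s-\vartheta(s,y'))$. It is nonnegative for $s>s^*$ and nonpositive for $s<s^*$, so $s^*$ is a minimizer.

Now set $q(x)=V(x)-\min_a[r(a)+\alpha V(f(x)+ba)]$. Then $V$ is the value function of $q+r$, and $\bar\pi$ attains the minimum. ∎

Thus, without noise, even the whole feedback law says nothing about which convex control cost the expert uses.

### 6.2 Additive noise on the whole space

Now let $X=\mathbb R^n$, keep $A$ as before, and consider
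$$x_{t+1}=f(x_t)+Ba_t+w_t,$$
where the $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. Here $T$ is Gaussian convolution, and $\mathcal H$ denotes the bounded continuous functions that are invariant under translation along the range of $B$. Let $\mathcal C_0$ be the space of continuous functions that vanish at infinity.

**Theorem 6.2.** *Let $f$ be Lipschitz with $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. Let $\operatorname{rank}B=m<n$, and let $\bar r$ be continuous with minimum zero. There is a dense $G_\delta$ set of $\bar q\in\mathcal C_0$ with the following property. Whenever Assumptions 2.2 and 2.3 hold, the conclusions of Theorem 3.1 hold for all bounded continuous triples that explain the demonstrations.*

*Proof.* Call $\bar V\in\mathcal C_0$ *rigid* if the conclusions of Proposition 3.5 hold for every bounded measurable $V$. For rigid $\bar V$, Section 3.3 applies unchanged. Indeed, $TV$ is analytic with bounded second derivatives, and (T4) follows from injectivity of Gaussian convolution. The Bellman equation makes $\bar q\mapsto\bar V$ a homeomorphism of $\mathcal C_0$. It therefore suffices to show that the rigid functions form a dense $G_\delta$ set.

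Let $\mathcal N_k$ be the set of $\bar V$ for which there is a $V$ with $\|V\|_\infty\le1$ such that:

- the components of $U$ are dependent;
- the Gram determinant of $U$ and $\bar U$, in $L^2$ of the unit ball, is at least $1/k$.

Weak-* compactness of the unit ball of $L^\infty$ shows that $\mathcal N_k$ is closed. The rigid functions are obtained by removing $\bigcup_k\mathcal N_k$ from the open set on which $D\bar U$ has rank $m$ somewhere. So they form a $G_\delta$ set.

For density, change state coordinates so that $\Sigma=I$ and the range of $B$ is spanned by the first $m$ coordinates, denoted by $s$. An invertible linear change of $U$ and $\bar U$ does not affect rigidity, so we may take $U=\nabla_sTV$.

The functions $p(x)e^{-x^Tx}$, with $p$ a polynomial, are dense in $\mathcal C_0$. For each degree bound, $T$ maps them bijectively onto the functions $p(y)e^{-y^Ty/3}$ with the same bound. It suffices to approximate each nonzero $p$, within a finite-dimensional space, by polynomials that give rigid functions.

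*Case $m=1$.* Take $\bar W=(1-y_n/t)\,p(y)e^{-y^Ty/3}$ with $t$ large. Put $\epsilon=y_n-t$ and $y'=(y_1,\dots,y_{n-1})$. The leading term of $\bar U$ in $\epsilon$ is $G(y')\epsilon$, where $G$ is a nonzero polynomial times $e^{-y'^Ty'/3}$. By Lemma 3.4, every nonzero dependent entire function has leading term $CG^k\epsilon^k$ for some $k\ge0$.

If $U$ is dependent, we can therefore choose $c$ and $c_0$ so that $F=U-c\bar U-c_0$ is either zero or has $k\ge2$. Since $V$ is bounded, each Taylor coefficient of $F$ in $\epsilon$ is
$$O\big((1+\|\eta\|)e^{\|\eta\|^2/2}\big)\qquad\text{at }y'=\mathrm i\eta,\ \eta\in\mathbb R^{n-1}.$$
For $k\ge2$, however, $|G(\mathrm i\eta)|^k\ge e^{2\|\eta\|^2/3}/C$ far out along some ray. Hence $F=0$, and boundedness of $T(V-c\bar V)$ gives $c_0=0$.

*Case $m\ge2$.* Put $H=\nabla_s^2\bar W$. Where $H$ is invertible, the vector field
$$\mathcal L=\partial_n-(H^{-1}\partial_n\bar U)^T\nabla_s$$
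annihilates $\bar U$. We require that $H(0)$ be invertible and that the matrices $\mathcal L^jH(0)$, $0\le j<m(m+1)/2$, span the symmetric matrices.

This requirement is the nonvanishing of a polynomial in finitely many derivatives of $\bar W$ at $0$. It is met by the jet of $\frac12s^TH_0(y_n)s$ for a suitable matrix polynomial $H_0$. Every finite jet is attained by some $p(y)e^{-y^Ty/3}$. So, for each sufficiently large degree bound, the requirement holds for a dense set of $p$.

If $U$ is dependent, then $U=\Phi(\bar U)$ near $0$ for a smooth map $\Phi$. The matrix $D\Phi(\bar U)H=\nabla_s^2TV$ is symmetric. Applying $\mathcal L$ repeatedly shows that, near $0$, the product of $D\Phi(\bar U)$ with every symmetric matrix is symmetric. Hence $D\Phi=\lambda I$ for a scalar function $\lambda$. For $l\ne j$,
$$\partial_j\lambda=\partial_j\partial_l\Phi_l=\partial_l\partial_j\Phi_l=0,$$
so $\lambda$ is constant. Analyticity and boundedness now give $U=\lambda\bar U$. ∎

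## 7 Conclusions

For underactuated systems with Gaussian process noise, we have shown that one deterministic feedback can determine a separable running cost without feature functions. On a hyper-cube, this holds under explicit conditions, and a finite linear program recovers the cost and the value function consistently. On the whole space, it holds for generic state costs. For single-input systems, it fails completely when the noise is removed.

The results are exact but qualitative. They rely on analytic continuation, and we prove no convergence rate and report no numerical experiments. In view of Proposition 6.1, we expect the problem to become badly conditioned as the noise decreases. Quantitative stability, state-dependent input matrices and non-Gaussian noise remain open.
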